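# On the neighborhoods needed for learning Bayesian network structures without faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search for a Bayesian network (BN) structure can be trapped if the data are not faithful to any acyclic directed graph. Studený, Vomlel and Hemmecke showed that their *geometric neighborhood* has no such traps. We ask how small a neighborhood, fixed independently of the data, can be if it only has to work in the large-sample limit.

The main result concerns $n$ variables with at least $2^{n^3}$ values each, zero probabilities being allowed. For almost every pair of structures with equally many arrows, some distribution has exactly these two as its sparsest I-maps. The same construction determines asymptotically the smallest neighborhood in which strict descent always reaches a sparsest I-map: almost every structure must have as neighbors almost *all* structures with one arrow fewer.

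For the Bayesian information criterion (BIC) and strictly positive binary distributions, some structure needs a $2^{-O(n)}$ fraction of all $2^{n^2/2+O(n\log n)}$ structures as neighbors. A bound $2^{n^2/16-O(n)}$ holds even for binary or Gaussian distributions faithful to an undirected graph.

*Keywords:* Learning Bayesian networks; Faithfulness; Geometric neighborhood; Sparsest I-map; Local search

## 1. Introduction

This paper deals with the limits of local search in learning a Bayesian network (BN) structure. A local search method fixes a neighborhood of every structure and moves to a better neighbor as long as there is one. The best known example is greedy equivalence search (GES), which uses the *inclusion neighborhood*. Chickering [1] proved that GES is asymptotically optimal if the generating distribution is perfectly Markovian (= faithful) with respect to an acyclic directed graph.

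Studený, Vomlel and Hemmecke [18] considered this assumption unrealistic and showed that GES fails for the parity distribution of three binary variables. Their remedy was the *geometric neighborhood*, given by the edges of the polytope of standard imsets. Relative to it, every local maximum of a score equivalent decomposable criterion is global. Linusson, Restadh and Solus [6] later identified some classes of these edges and built search algorithms on them.

The geometric neighborhood protects against every linear objective. A statistician needs much less, namely that the search succeeds for each fixed distribution once the database is long enough. One may therefore hope that a moderate supply of additional moves makes faithfulness unnecessary. The aim of this paper is to show that it does not.

Our main result concerns the search for an I-map with the fewest arrows, the target studied by Raskutti and Uhler [13]. Under faithfulness, a non-optimal I-map can always be improved by deleting an arrow from an equivalent graph. Without faithfulness, it is trivially enough to try every structure with one arrow fewer. We prove that, for large sample spaces and with zero probabilities allowed, almost none of these trivial moves can be omitted. The reason is that two unrelated random structures can be the two best explanations of one distribution. That distribution is assembled from duplicated coins and from independent copies of the parity example of [18].

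We also treat the Bayesian information criterion (BIC) with strictly positive binary distributions. Here some structure needs all structures as neighbors, up to a factor $2^{O(n)}$. A bound $2^{\Omega(n^2)}$ persists for binary and Gaussian distributions that are faithful to an undirected graph. For comparison, dynamic programming finds the global maximum from $n2^{n-1}$ local scores [15].

Earlier work concerns particular neighborhoods or running time. Chickering and Meek [3] showed that under the composition property GES finds an inclusion-optimal model, which need not have the least dimension. Nielsen, Kočka and Peña [9] studied the local optima of the inclusion neighborhood. Solus, Wang and Uhler [16] analyzed particular greedy searches for the sparsest I-map. Large-sample learning is NP-hard [2], but this does not yield neighborhood sizes like ours, which need no complexity assumption. Our method of making two prescribed solutions the best and the second best goes back to work on the traveling salesman problem [20]; see also [10]. There the objective can be chosen freely, while here it has to come from the independence structure of a distribution.

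The longer proofs are in the appendices. Open questions are listed in the Conclusions.

## 2. Basic concepts

### 2.1. Bayesian network structures

Let $N$ be a set of $n$ variables. Unless stated otherwise, a *graph* is an acyclic directed graph over $N$. We write $\mathsf a(G)$ for the number of arrows of $G$ and $\mathcal I(G)$ for the set of conditional independence statements it determines. Its *skeleton* is its underlying undirected graph.

Graphs $G,H$ are *equivalent* if $\mathcal I(G)=\mathcal I(H)$. This happens iff they have the same skeleton and the same immoralities [19]. A *structure* is an equivalence class, and we name it by any of its graphs. Let $\mathsf S$ be the set of all structures and $\mathsf S_e$ the set of those with $e$ arrows. Since $2^{\binom n2}\le|\mathsf S|\le n!\,2^{\binom n2}$, one has $|\mathsf S|=2^{n^2/2+O(n\log n)}$.

Let $\mathcal I(P)$ be the set of statements valid for a distribution $P$. A graph $G$ is an *I-map* of $P$ if $\mathcal I(G)\subseteq\mathcal I(P)$, that is, if $P$ factorizes according to $G$. If equality holds, $P$ is *perfectly Markovian* with respect to $G$. An I-map is *sparsest* if no I-map has fewer arrows.

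### 2.2. Dimension and BIC

The number of free parameters of the model given by $G$ is denoted by $\dim G$. It equals $\sum_v2^{|pa_G(v)|}$ for binary variables and $2n+\mathsf a(G)$ for Gaussian ones. For a database of length $d$, BIC is the maximized log-likelihood minus $\frac12\ln d\cdot\dim G$. We use three standard facts.

**(F1)** [1] If $\mathcal I(K)\subseteq\mathcal I(H)$, then $K$ arises from $H$ by additions of arrows and by passing to equivalent graphs. Before an arrow $u\to v$ is added, the statement $u\perp\!\!\!\perp v\mid pa(v)$ holds in the graph. The addition raises the dimension by $2^{|pa(v)|}$ in the binary case and by $1$ in the Gaussian case.

**(F2)** [11] Fix a topological order of $K$. Its *pairwise statements* are $u\perp\!\!\!\perp v\mid pred(v)\setminus\{u\}$, where $u$ precedes $v$ and is not adjacent to it. Let $\mathcal I$ be the set of statements of a graph or of a strictly positive distribution. Then $\mathcal I(K)\subseteq\mathcal I$ iff $\mathcal I$ contains the pairwise statements of $K$.

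**(F3)** [5,1] Let the data be sampled from a strictly positive discrete or a regular Gaussian distribution. With probability tending to one as $d\to\infty$, BIC prefers every I-map to every graph that is not an I-map. Of two I-maps with different dimensions, it prefers the one of smaller dimension.

### 2.3. Neighborhoods

A *neighborhood* is a map $\nu$ assigning a set $\nu(G)\subseteq\mathsf S$ to every structure $G$. It need not be symmetric or efficiently computable, but it must not depend on the data. A structure $G$ is a *local maximum* if no member of $\nu(G)$ has a strictly higher score.

The *standard imset* of $G$ is the vector
$$u_G=\delta_N-\delta_\emptyset+\sum_{v\in N}\big(\delta_{pa_G(v)}-\delta_{\{v\}\cup pa_G(v)}\big),$$
where $\delta_A$ is the unit vector indexed by $A\subseteq N$. The standard imsets are the vertices of a polytope, and two structures are *geometric neighbors* if their imsets span an edge of it [18].

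## 3. Geometric neighborhood and finite databases

We begin with a simple converse of Theorem 6 in [18].

**Proposition 1.** *Let every variable $i$ have a finite number $r_i\ge2$ of values. A neighborhood makes every local maximum of BIC global, for every database, iff it contains the geometric neighborhood.*

**Proof.** Sufficiency is Theorem 6 in [18]. Conversely, let $G,H$ be geometric neighbors. By Lemma 3 in [18], some function $K\mapsto-\langle t,u_K\rangle$ ranks $H$ strictly first and $G$ strictly second. Standard imsets are orthogonal to modular functions, so we may assume $t(A)=0$ for $|A|\le1$. After Möbius inversion and scaling, $t(A)=\sum_{B\subseteq A}w_B$ with $|w_B|\le1$. Here and below, $B$ ranges over sets with at least two elements.

By [18], BIC equals a constant minus $\langle t_D,u_K\rangle$, where
$$t_D(A)=d\cdot m(A)-\tfrac12\ln d\sum_{B\subseteq A}k_B,\qquad k_B=\prod_{i\in B}(r_i-1),$$
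and $m(A)$ is the multiinformation of the empirical marginal on $A$.

Let $\chi_i$ be a function of variable $i$ with mean $0$ and variance $1$ under the uniform distribution. For large $d$, consider the density
$$1+\sum_B\varepsilon_B\prod_{i\in B}\chi_i,\qquad\varepsilon_B^2=(k_B+w_B)\frac{\ln d}d,$$
relative to the uniform distribution. Its multiinformation on $A$ is $\frac12\sum_{B\subseteq A}\varepsilon_B^2+O(\max_B|\varepsilon_B|^3)$. Rounding it to an empirical distribution with denominator $d$ changes this by $O(1/d)$.

Hence $t_D=\frac12\ln d\,(t+o(1))$. For large $d$, the structure $G$ is then a non-global local maximum unless $H\in\nu(G)$. □

The dependences in these databases are tuned to the detection threshold and vanish as $d$ grows. The proposition therefore says nothing about long databases from a fixed distribution, which are the subject of the rest of the paper.

## 4. Main result

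**Theorem 2.** *Fix $C>0$. Let every variable have at least $2^{n^3}$ values, and let $|\mathsf S_e|,|\mathsf S_f|\ge n^{-C}|\mathsf S|$. For all but a fraction $O(n^{-1/3})$ of the pairs $(G,H)\in\mathsf S_e\times\mathsf S_f$, there is a distribution $P$, not necessarily strictly positive, such that $G$ and $H$ are I-maps of $P$ and every I-map $K$ of $P$ satisfies the following.*

*(a) If $\mathsf a(K)\le\min\{e,f\}+\sqrt n$, then the skeleton of $K$ contains that of $G$ or that of $H$.*

*(b) If $K$ has the same skeleton as $G$, then it is equivalent to $G$. The same holds for $H$.*

*In particular, if $e=f$, the sparsest I-maps of $P$ are exactly $G$ and $H$. If $f=e-1$, then $H$ is the only I-map with fewer arrows than $G$.*

The proof is in Appendix A. The condition on $e$ and $f$ is mild. There are at least $|\mathsf S|^2/n^2$ pairs with equally many arrows, and at most $|\mathsf S|^2/n^3$ of them violate the condition for $C=3$. Thus almost every such pair is the set of sparsest I-maps of some distribution.

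Call a neighborhood *sufficient* if, for every distribution, every I-map that is not sparsest has a neighbor that is an I-map with fewer arrows.

**Corollary 3.** *The neighborhood $\nu_0(G)=\mathsf S_{\mathsf a(G)-1}$ is sufficient. Conversely, let every variable have at least $2^{n^3}$ values and let $n\to\infty$. For all but a fraction $o(1)$ of the structures $G$, every sufficient neighborhood $\nu$ satisfies*
$$|\nu(G)\cap\nu_0(G)|\ge(1-o(1))\,|\nu_0(G)|\ge n^{-12}|\mathsf S|.$$

**Proof.** Adding arrows to a sparsest I-map gives I-maps with every larger number of arrows, so $\nu_0$ is sufficient.

For the converse, let $D$ be the number of graphs and $D_e$ the number of those with $e$ arrows. Schmid and Sly [14] proved that the equivalence class of a uniformly random graph has bounded expected size. In other words, the squared sizes of all classes sum to $O(D)$. The Cauchy–Schwarz inequality gives
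$$D=O(|\mathsf S|),\qquad D_e^2=O(|\mathsf S_e|\cdot D).\tag{1}$$

All but a fraction $1/n$ of the structures lie in sets $\mathsf S_e$ with $|\mathsf S_e|\ge n^{-3}|\mathsf S|$. For such $e$, deleting an arrow shows $D_{e-1}\ge D_e/n^2\ge n^{-5}|\mathsf S|$. By (1), $|\mathsf S_{e-1}|\ge n^{-11}|\mathsf S|$ for large $n$.

Now apply Theorem 2 with $f=e-1$. Every non-exceptional pair $(G,H)$ must have $H\in\nu(G)$. By Markov's inequality, only a fraction $O(n^{-1/6})$ of the $G\in\mathsf S_e$ have more than a fraction $n^{-1/6}$ of exceptional partners. □

Accepting moves to equally sparse I-maps helps little. For a non-exceptional pair with $f=e-1$, the search can leave $G$ only for a structure whose skeleton is that of $H$ plus at most one edge. One such structure serves at most $n^2\,n!$ choices of $H$. So almost every $G$ still needs $2^{n^2/2-O(n\log n)}$ neighbors.

Zero probabilities cannot always be avoided in Theorem 2. Suppose $u$ is a sink of $G$, $v$ is a sink of $H$, and $u,v$ are adjacent only in $G$. Then $H$ implies $u\perp\!\!\!\perp v\mid N\setminus\{u,v\}$. For strictly positive $P$, (F2) would allow us to delete $v\to u$ from $G$.

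## 5. Failure of local search with BIC

We now turn to binary variables, strictly positive distributions and the usual criterion. Say that $\nu$ *fails* for $P$ if, for data sampled from $P$, BIC has a non-global local maximum with probability tending to one.

**Theorem 4.** *Let $n\ge5$ and let all variables be binary. There are a structure $G$ and at least $|\mathsf S|/(n^3\,16^n)$ structures $H$ with the following property. For data from some strictly positive distribution $P_H$, BIC ranks $H$ strictly first and $G$ strictly second with probability tending to one.*

*Consequently, a neighborhood that fails for no strictly positive binary distribution has $|\nu(G)|\ge|\mathsf S|/(n^3\,16^n)$.*

The proof is in Appendix B.

**Example 1.** For $N=\{y,z,x_0,x_1,x_2\}$, the construction gives a distribution whose only elementary independence statements are $x_1\perp\!\!\!\perp x_2\mid y$ and $z\perp\!\!\!\perp x_0\mid\emptyset$. Each defines a structure, say $H$ and $G$, of dimensions $29$ and $30$. The only other I-map is the complete graph, of dimension $31$. The structures $G$ and $H$ have equally many arrows, so they are not inclusion neighbors. Thus the inclusion neighborhood has a trap at $G$.

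One may object that these distributions are specially tuned. However, a quadratic exponent already occurs for distributions that are faithful to an undirected graph.

**Theorem 5.** *Let $n$ be divisible by four. Consider either strictly positive binary distributions or regular Gaussian ones. Suppose that $\nu$ fails for no such distribution that is perfectly Markovian with respect to an undirected graph. Then $|\nu(G)|\ge2^{n^2/16-O(n)}$ for some structure $G$.*

The proof is in Appendix C.

## 6. Conclusions

The geometric neighborhood is exactly what BIC requires on finite discrete databases. Passing to the large-sample limit does not make a small neighborhood possible. Without faithfulness, listing the neighbors of a single structure can cost far more than solving the whole problem by dynamic programming.

Our bounds concern the absence of traps for neighborhoods fixed in advance. They are not running time bounds. They do not exclude methods that construct moves from the data, search a large neighborhood implicitly, or avoid the traps by their starting point.

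The following questions remain open.

1. Does Theorem 2 hold for binary variables?
2. What is the right constant in the exponent of Theorem 5?
3. Do similar bounds hold for searches that always start from the empty graph?

## Appendix A. The proof of Theorem 2

Throughout, $n$ is large, $L=\lceil n^{0.02}\rceil$, $M=\lceil n^{0.6}\rceil$ and $\gamma=1/400$.

### A.1. Regular pairs

Let $g,h:N\to\{1,\dots,n\}$ be topological orders of $G,H$. We call $(G,g),(H,h)$ a *regular pair* if the following symmetric conditions hold.

- **(R1)** Let $W\subseteq N$ with $|W|\le4$, and let $I,J\subseteq\{1,\dots,n\}$ be intervals with $|I||J|\ge n^{1.01}$. Prescribe adjacency or non-adjacency to each node of $W$, separately in $G$ and in $H$. Then at least $\gamma|I||J|/n$ nodes $c\notin W$ with $g(c)\in I$ and $h(c)\in J$ meet the prescription.
- **(R2)** No node is among the first or last $3L$ nodes of one order and also among the first or last $2M$ nodes of the other.
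- **(R3)** Each skeleton has at most $0.26n^2$ edges, and their union has at least $0.37n^2$.

**Lemma 6.** *Under the assumptions of Theorem 2, all but a fraction $O(n^{-1/3})$ of the pairs in $\mathsf S_e\times\mathsf S_f$ can be represented by a regular pair.*

**Proof.** We use the standard decomposition into levels, as in [14]. The *level* of a node is the length of the longest directed path ending in it. Let $g$ and $h$ sort the nodes by level, breaking ties uniformly at random.

First let $G,H$ be independent uniformly random graphs. The graphs with given levels are those in which all arrows go upwards and every node of level $i\ge1$ has a parent of level $i-1$. Hence, given the levels, the arrows between levels differing by at least two are independent fair coins. Moreover, the number of graphs with level sizes $n_0,\dots,n_k$ is
$$n!\,2^{\binom n2}\prod_{i\ge0}\frac{2^{-\binom{n_i}2}}{n_i!}\prod_{i\ge1}\big(1-2^{-n_{i-1}}\big)^{n_i}.$$

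Replacing the first largest size $s$ by $s$ ones multiplies this number by at least $2^{\binom s2-2s}$. For fixed $s$, at most $n$ sequences have the same image. So the largest level has size $s$ with probability at most $n2^{2s-\binom s2}$. Except with probability $n^{-\omega(1)}$, all levels thus have at most $\log_2n$ nodes.

Then all but $O(n\log n)$ pairs of nodes are decided by fair coins in both graphs, and (R3) follows from Chernoff's bound.

For (R1), put $\mu=|I||J|/n\ge n^{0.01}$. The orders are independent and uniform, so the number of nodes with positions in $I\times J$ is hypergeometric with mean $\mu$. It is at least $0.9\mu$ except with probability $e^{-\Omega(\mu)}$. Discard the $O(\log n)$ nodes whose level, in either graph, is within one of the level of a node of $W$. Given the levels and orders, the remaining nodes meet the prescription independently, each with probability at least $2^{-8}$. Chernoff's bound and a union bound over $n^{O(1)}$ cases show that (R1) fails with probability $n^{-\omega(1)}$.

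Now choose the structures uniformly from $\mathsf S_e$ and $\mathsf S_f$, and a uniformly random graph from each. By (1), the probability of any pair of graphs grows by a factor of at most $n^{O(1)}$. So (R1) and (R3) still fail with probability $n^{-\omega(1)}$. By symmetry under relabeling, $g$ and $h$ are still independent and uniform. Therefore (R2) fails with probability at most $48LM/n=O(n^{-1/3})$. □

### A.2. The distribution

A set $U\subseteq N$ is *headed* in a graph if one of its nodes, the head, has all the others as parents. These are the sets recorded by the characteristic imset [17]. The set is *rooted* if the subgraph induced by it has exactly one source.

A triangle is both headed and rooted. More generally, suppose that $c$ is adjacent to $x$ and $y$. Then $\{x,y,c\}$ is headed if $c$ follows both in a topological order, and rooted otherwise.

We use three kinds of *components*. In each, the variables not mentioned are constant.

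- A *copy* on a set $U$ of three or four nodes gives the same fair bit to all of them. A graph is its I-map iff $U$ is rooted. Indeed, two sources would be independent, while any non-source can copy a parent.
- A *parity* on a triple $U$ is uniform on the four binary configurations with even sum. A graph is its I-map iff $U$ is headed. Indeed, each bit is determined by the other two and independent of either one.
- A *recorded parity* is a parity on $U$ together with a fourth node $c$ holding the whole configuration of $U$. A graph is its I-map if $c$ is a parent of all of $U$, or if $U$ is headed and $c$ is a child of all of $U$. In an I-map in which $c$ follows $U$, the set $U$ must be headed.

Fix a regular pair. Let $P$ be the product of all components that have both $G$ and $H$ as I-maps. That is, the components are independent and each variable is the tuple of its values in them. This device is used in [4]. Each variable needs at most $6\binom{n-1}3+2\binom{n-1}2\le n^3$ bits.

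Conditional mutual information is additive over components. Hence a graph is an I-map of $P$ iff it is an I-map of every component used. In particular, $G$ and $H$ are I-maps of $P$.

Fix any I-map $K$ of $P$, with a topological order $\kappa$. Every triple headed in both $G$ and $H$ is headed in $K$. Every set of three or four nodes rooted in both is rooted in $K$.

We write $G\setminus K$ for the set of pairs adjacent in $G$ but not in $K$. Two nodes are *joined* if they are adjacent in both $G$ and $H$.

**Lemma 7.** *Let $c$ be joined to $x$ and $y$. If $xy\in H\setminus K$, then $c$ follows both $x$ and $y$ in $\kappa$ iff it does so in $g$. If $xy\in G\setminus K$, the same holds with $h$ in place of $g$.*

**Proof.** By symmetry, let $xy\in H\setminus K$. The triple is a triangle in $H$. If $c$ follows $x,y$ in $g$, the triple is headed in $G$, and hence in $K$. Since $x,y$ are not adjacent in $K$, the head is $c$.

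Otherwise the triple is rooted in $G$, and hence in $K$. Then $c$ cannot follow both in $\kappa$, for $x$ and $y$ would be two sources. □

### A.3. Part (a)

Assume $\mathsf a(K)\le\min\{e,f\}+\sqrt n$. By (R3), at least $0.1n^2$ pairs lie in $G\setminus K$ or in $H\setminus K$. At most $0.05n^2$ pairs have an end whose position in $g$ or $h$ is outside $[0.01n,0.99n]$. By symmetry, we may assume that some pair $x'y'\in H\setminus K$ has both its $g$-positions in this interval. We show that $G\setminus K$ is empty.

*Step 1. Every pair $xy\in G\setminus K$ has $\max\{h(x),h(y)\}\le L$ or $\max\{h(x),h(y)\}>n-L$.*

Suppose not, and put $p=\max\{g(x'),g(y')\}$. By (R1) there are nodes $c,c'$ joined to all of $x,y,x',y'$ such that
$$g(c)>p,\quad h(c)\le L,\qquad g(c')<p,\quad h(c')>n-L.$$
Lemma 7 gives
$$\max\{\kappa(x'),\kappa(y')\}<\kappa(c)<\max\{\kappa(x),\kappa(y)\}<\kappa(c')<\max\{\kappa(x'),\kappa(y')\},$$
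a contradiction.

It follows that $|G\setminus K|\le2Ln$. Therefore $|K\setminus G|\le|G\setminus K|+\sqrt n\le3Ln$.

*Step 2. If $g(v)-g(u)>M$, then $\kappa(u)<\kappa(v)$.*

Take an interval $I$ of $M$ positions strictly between $g(u)$ and $g(v)$. Two applications of (R1) give at least $\gamma^2M^2/2$ pairs in $H\setminus G$ whose ends have $g$-positions in $I$ and are joined to both $u$ and $v$. This number exceeds $3Ln$, so one of these pairs lies in $H\setminus K$. By Lemma 7, $v$ follows both its ends in $\kappa$, while $u$ does not.

*Step 3. If $xy\in G\setminus K$ and $g(x)<g(y)$, then $g(y)>n-2M$ and $h(x)>n-L$.*

Suppose $h(x),h(y)\le L$. Then $g(y)>2M$ by (R2). Choose $c$ joined to $x,y$ with $g(c)\le M$ and $h(c)>L$. In $\kappa$, it follows $y$ by Lemma 7 and precedes $y$ by Step 2, which is impossible. By Step 1, one of $x,y$ thus has $h$-position above $n-L$.

Suppose $g(y)\le n-2M$. Choose $c$ joined to $x,y$ with $g(c)>n-M$ and $h(c)\le n-L$. By Step 2 it follows both in $\kappa$, contradicting Lemma 7. Thus $g(y)>n-2M$. By (R2), the node with $h$-position above $n-L$ must be $x$.

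*Step 4. The set $G\setminus K$ is empty.*

By Step 3, $|G\setminus K|\le2ML$. Suppose that it contains a pair $xy$, where $x\to y$ in $G$. By (R1), at least $\gamma(n-L)$ nodes $c$ with $h(c)\le n-L$ are adjacent to both $x,y$ in $H$, and to $x$ but not $y$ in $G$.

For each such $c$, the triple $\{x,y,c\}$ is rooted in $G$, because $x$ is adjacent to the other two and precedes $y$. It is rooted in $H$, because $c$ is adjacent to the other two and precedes $x$. So it is rooted, and thus connected, in $K$. This forces $cy\in K\setminus G$. Hence
$$\mathsf a(K)\ge\mathsf a(G)+\gamma(n-L)-2ML>\mathsf a(G)+\sqrt n,$$
a contradiction. Part (a) is proved.

### A.4. Part (b)

By symmetry, let $K$ have the skeleton of $G$. Every pair in $H\setminus G$ now lies in $H\setminus K$. The argument of Step 2 therefore works with $L$ in place of $M$:
$$g(v)-g(u)>L\quad\Longrightarrow\quad\kappa(u)<\kappa(v).\tag{2}$$

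We claim that every arrow $x\to y$ of $G$ with $g(y)>3L$ is an arrow of $K$. By (2), we may assume $g(x)>2L$. Using (R1), choose a node $c$ with $g(c)\le L$ that is adjacent to both $x,y$ in $H$, as follows.

- If $h(x),h(y)\le n/2$, let $h(c)>n/2$ and let $c$ be adjacent in $G$ to $y$ but not $x$. The triple is headed in $G$ and $H$, and hence in $K$. Its skeleton in $K$ is the path $x-y-c$, so the head is $y$.
- Otherwise, let $h(c)\le n/2$ and let $c$ be adjacent in $G$ to $x$ but not $y$. The triple is rooted in $G$ and $H$, and hence in $K$. Since $c\to x$ in $K$ by (2), it follows that $x\to y$ in $K$.

This proves the claim.

Let $U$ be a triple inducing a path in the common skeleton. If its middle node has $g$-position above $3L$, both edges are oriented alike in $G$ and $K$. If the middle node does not but an end does, both graphs have an arrow from the middle node to that end. Then $U$ is an immorality in neither.

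It remains to consider $U$ within the first $3L$ nodes of $g$. By (R2), its $h$-positions exceed $2M$. Choose $c$ joined to all of $U$ with $g(c)>n/2$ and $h(c)\le2M$. Then $c$ is a parent of all of $U$ in $H$. It is a child of all of $U$ in $G$ and, by (2), in $K$.

If $U$ is an immorality in $G$, the parity on $U$ recorded in $c$ is a component of $P$. So $U$ is headed in $K$ and is an immorality there. If it is not, then $U\cup\{c\}$ is rooted in $G$ and $H$, and hence in $K$. So $U$ is rooted in $K$ and is not an immorality there.

Thus $G$ and $K$ have the same immoralities. Together with Lemma 6, this proves Theorem 2. □

## Appendix B. The proof of Theorem 4

Put $m=n-3$ and $N=\{y,z,x_0,x_1,\dots,x_m\}$. Let $F$ be an incomplete graph over $\{x_1,\dots,x_m\}$. Extend it to a graph $H=H_F$ by making $y$ a parent of all other nodes, $x_0$ a child of $x_1,\dots,x_m$, and $z$ a child of all other nodes.

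For $T\subseteq\{0,\dots,m\}$, let $G=G_T$ be the complete graph with the order $z,x_0,\dots,x_m,y$, less the arrows $z\to x_t$ for $t\in T$. Then
$$\dim H=2^n-1-2(2^m-1-\dim F),\qquad\dim G=2^n-1-\sum_{t\in T}2^t.$$
By binary expansion, there is a unique $T$ with $\dim G=\dim H+1$. It depends only on $\dim F$, and we fix it.

The *support* of an elementary statement $u\perp\!\!\!\perp v\mid C$ is $\{u,v\}\cup C$. Non-adjacent nodes of $H$ have the common parent $y$ and the common child $z$. Every non-adjacent pair of $G$ contains $z$ and has the common child $y$. Hence:

**(S)** Supports of elementary statements of $H$ contain $y$ but not $z$. Those of $G$ contain $z$ but not $y$.

**Lemma 8.** *There is a strictly positive binary distribution whose elementary statements are exactly those in $\mathcal I(G)\cup\mathcal I(H)$.*

**Proof.** Let $u\perp\!\!\!\perp v\mid C$ lie outside this union. We first find a *witness*: a strictly positive distribution with I-maps $G$ and $H$ that violates the statement.

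A *noisy parity* on $U$ makes the sum over $U$ even with a probability in $(\frac12,1)$ and is otherwise uniform. Any graph in which $U$ is headed is its I-map. It violates the statement if $\{u,v\}\subseteq U\subseteq\{u,v\}\cup C$.

*Case 1: the support contains $y$ and $z$.* Use a noisy parity on $\{u,v,y,z\}$. This set has the head $y$ in $G$ and the head $z$ in $H$.

*Case 2: Case 1 does not apply, and $z\notin\{u,v\}$.* The statement $u\perp\!\!\!\perp v\mid C\setminus\{z\}$ is not in $\mathcal I(H)$. Otherwise (S) would put $y$ in the support, so $z\notin C$ and the original statement would be in $\mathcal I(H)$. Take a strictly positive binary distribution perfectly Markovian with respect to $H-z$ [8], and add $z$ as an independent fair bit. Since $G-z$ is complete, this is a witness.

*Case 3: $u=z$, $v=x_t$ and $y\notin C$.* If $t\notin T$, use a noisy parity on $\{z,x_t\}$. Otherwise, let $r$ be the largest index of a node $x_i$ in the support, and let $s$ be the largest index with $s\le r$ and $s\notin T$. Put $s=-1$ if there is none. The graph $G$ implies
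$$z\perp\!\!\!\perp\{x_{s+1},\dots,x_r\}\mid\{x_0,\dots,x_s\}.$$
Our statement is not in $\mathcal I(G)$, so $s\ge0$ and $x_j\notin C$ for some $j\le s$.

Define the variables other than $y$ by the following table. The sign $\approx$ means assignment modulo $2$ with an independent error of probability $4/9$. Unassigned variables are independent fair bits.

| Situation | Assignments | Resulting noisy parity |
|---|---|---|
| $t>s$, $x_s\notin C$ | $x_s\approx z$, $x_t\approx x_s$ | $\{z,x_t\}$ |
| $t>s$, $x_s\in C$ | $x_s\approx z+x_j$, $x_t\approx x_j$ | $\{z,x_t,x_s\}$ |
| $t<s$, $x_s\in C$ | $x_s\approx z+x_t$ | $\{z,x_t,x_s\}$ |
| $t<s$, $x_s\notin C$ | $x_s\approx z+x_t$, $x_r\approx x_s$ | $\{z,x_t,x_r\}$ |

The marginal on the support is the indicated noisy parity, so the statement fails. The assignments use only arrows of $G$. Hence $G$ is an I-map of any extension to $y$.

In the marginal on $x_0,\dots,x_m$, the variables are independent fair bits, except possibly for one pair that disagrees with probability $4/9$. Such a pair is distributed as two copies of a fair bit $y$ with independent errors of probability $1/3$. Introduce $y$ in this way, conditionally independent of $z$ given $x_0,\dots,x_m$. If there is no such pair, let $y$ be an independent fair bit. The $x_i$ are then independent given $y$, so $H$ is also an I-map.

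It remains to combine the witnesses. Let $R_\theta$ be the distribution given by $H$ and a vector $\theta\in(0,1)^{\dim H}$ of conditional probabilities. Let $q$ be the conditional probability of $z=1$ given all other variables. Put $\mu_t=E[q\mid x_0,\dots,x_t]$ and $\mu_{-1}=E[q]$. Define $P_\theta$ by keeping the marginal on $N\setminus\{z\}$ and replacing $q$ by
$$q-\sum_{t\in T}(\mu_t-\mu_{t-1}).$$

The entries of $P_\theta$ are rational functions of $\theta$, defined on the whole open cube. Near the center of the cube, $P_\theta$ is a strictly positive distribution with I-map $H$. The replacement cancels the martingale increments with $t\in T$. So $z\perp\!\!\!\perp x_t\mid\{x_0,\dots,x_{t-1}\}$ holds for these $t$, which means that $G$ is an I-map too.

If $G$ is already an I-map of $R_\theta$, then $P_\theta=R_\theta$. Thus every witness has the form $P_\theta$. Each unwanted statement therefore forces a non-zero rational function of $\theta$ to vanish. Choose $\theta$ near the center and outside these finitely many zero sets. □

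Let $P_H$ be this distribution and $K$ any of its I-maps. The supports of the pairwise statements of $K$ are initial segments of one order, so they are nested. By (S), these statements all belong to $\mathcal I(G)$ or all belong to $\mathcal I(H)$. By (F2), $\mathcal I(K)\subseteq\mathcal I(G)$ or $\mathcal I(K)\subseteq\mathcal I(H)$.

If the first inclusion is strict, then $\dim K>\dim G$ by (F1). If the second is strict, the head of the first added arrow already has $y$ as a parent, by (F1) and (S). Then $\dim K\ge\dim H+2>\dim G$. By (F3), BIC ranks $H$ first and $G$ second with probability tending to one.

Finally, let $s_k$ be the number of structures over $k$ nodes. Inequivalent graphs $F$ give inequivalent graphs $H_F$, and $\dim F$ takes fewer than $2^m$ values. So one graph $G_T$ serves at least $(s_m-1)/2^m\ge s_m/2^{m+1}$ structures $H$.

A structure is determined by a sink, its parent set and the structure on the other nodes. Hence $s_k\le k2^{k-1}s_{k-1}$. Applying this three times gives $s_m/2^{m+1}\ge s_n/(n^3\,16^n)$. □

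## Appendix C. The proof of Theorem 5

We adapt the familiar observation that a triangulation of the join of two undirected graphs must complete one of them. Write $n=4m+4$ and split $N$ into sets $V,V'$ of size $k=2m+2$.

Fix in $V$ an $m$-clique, an independent $m$-set and two isolated nodes. Choosing arbitrary edges between the clique and the independent set gives $2^{m^2}$ chordal undirected graphs $F$. Let $\varphi(F)$ be the number of edges of $F$ in the Gaussian case, and the number of its complete subsets in the binary case.

At least $2^{m^2-k}$ of these graphs share one value $\varphi_0$. Take one of them, connect its two reserved isolated nodes, and transfer the result to $V'$. This gives a chordal graph $F'$ with $\varphi(F')=\varphi_0+1$.

For each $F$ with $\varphi(F)=\varphi_0$, let $J$ consist of $F$, $F'$ and all edges between $V$ and $V'$. Let $H$ arise from $J$ by completing $V'$, and $G$ by completing $V$. Both are chordal, so their separation statements define BN structures [11]. Note that $G$ does not depend on $F$.

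In the Gaussian case, $\dim G-\dim H=1$. In the binary case, the dimension of a chordal graph is the number of its non-empty complete subsets, so $\dim G-\dim H=2^k$.

In either class there is a distribution $P$ perfectly Markovian with respect to $J$ [12,7]. Both $G$ and $H$ are its I-maps. Let $K$ be any I-map of $P$, and suppose that the last node of its topological order lies in $V$. This node is adjacent in $J$ to all of $V'$ and occurs in the conditioning set of no pairwise statement of $K$. So every such statement concerns two nodes of $V$. Its conditioning set must contain their common neighbors $V'$, and thus the statement holds in $H$. By (F2), $\mathcal I(K)\subseteq\mathcal I(H)$. Symmetrically, $\mathcal I(K)\subseteq\mathcal I(G)$ if the last node lies in $V'$.

Now let $\dim K\le\dim G$, with $K$ not equivalent to $G$. By (F1), only $\mathcal I(K)\subseteq\mathcal I(H)$ is possible. Every separating set in $H$ contains $V'$, so each added arrow raises the dimension by at least $\dim G-\dim H$. Hence the skeleton of $K$ is that of $H$ plus at most one edge.

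By (F3), $\nu$ fails for $P$ unless $\nu(G)$ contains such a $K$. One structure $K$ serves at most $n^2$ graphs $F$. Therefore
$$|\nu(G)|\ge2^{m^2-k}/n^2=2^{n^2/16-O(n)}.\qquad\square$$

## References

[1] D.M. Chickering, Optimal structure identification with greedy search, Journal of Machine Learning Research 3 (2002) 507–554.

[2] D.M. Chickering, D. Heckerman, C. Meek, Large-sample learning of Bayesian networks is NP-hard, Journal of Machine Learning Research 5 (2004) 1287–1330.

[3] D.M. Chickering, C. Meek, Finding optimal Bayesian networks, in: Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence, 2002.

[4] D. Geiger, J. Pearl, On the logic of causal models, in: Uncertainty in Artificial Intelligence 4, North-Holland, 1990, pp. 3–14.

[5] D.M.A. Haughton, On the choice of a model to fit data from an exponential family, The Annals of Statistics 16 (1988) 342–355.

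[6] S. Linusson, P. Restadh, L. Solus, Greedy causal discovery is geometric, SIAM Journal on Discrete Mathematics 37 (2023) 233–252.

[7] R. Lněnička, F. Matúš, On Gaussian conditional independence structures, Kybernetika 43 (2007) 327–342.

[8] C. Meek, Strong completeness and faithfulness in Bayesian networks, in: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, 1995.

[9] J.D. Nielsen, T. Kočka, J.M. Peña, On local optima in learning Bayesian networks, in: Proceedings of the 19th Conference on Uncertainty in Artificial Intelligence, 2003.

[10] C.H. Papadimitriou, K. Steiglitz, Combinatorial Optimization: Algorithms and Complexity, Prentice-Hall, 1982.

[11] J. Pearl, Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann, 1988.

[12] J.M. Peña, Faithfulness in chain graphs: the discrete case, International Journal of Approximate Reasoning 50 (2009) 1306–1313.

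[13] G. Raskutti, C. Uhler, Learning directed acyclic graph models based on sparsest permutations, Stat 7 (2018) e183.

[14] D. Schmid, A. Sly, On the number and size of Markov equivalence classes of random directed acyclic graphs, arXiv:2209.04395, 2022.

[15] T. Silander, P. Myllymäki, A simple approach for finding the globally optimal Bayesian network structure, in: Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence, 2006, pp. 445–452.

[16] L. Solus, Y. Wang, C. Uhler, Consistency guarantees for greedy permutation-based causal inference algorithms, Biometrika 108 (2021) 795–814.

[17] M. Studený, R. Hemmecke, S. Lindner, Characteristic imset: a simple algebraic representative of a Bayesian network structure, in: Proceedings of the 5th European Workshop on Probabilistic Graphical Models, 2010.

[18] M. Studený, J. Vomlel, R. Hemmecke, A geometric view on learning Bayesian network structures, International Journal of Approximate Reasoning 51 (2010) 573–586.

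[19] T. Verma, J. Pearl, Equivalence and synthesis of causal models, in: Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence, Elsevier, 1991, pp. 220–227.

[20] P. Weiner, S.L. Savage, A. Bagchi, Neighborhood search algorithms for guaranteeing optimal traveling salesman tours must be inefficient, Journal of Computer and System Sciences 12 (1976) 25–35.
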